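# A Cube-Root Law for the False Discovery Proportion in Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## Summary

A spatial testing procedure makes a decision at every location but sees data at only $n$ monitors. This article asks how far its false positive area can lie from its posterior expectation when the spatial correlation of the signal is arbitrary. We consider a Gaussian signal with unit variance and known mean and covariance, observed at uniformly sampled sites with independent Gaussian errors of fixed variance. For any data-dependent rejection region, the deviation exceeds $x$ with probability at most a constant times $(nx^3)^{-1/2}$. The constant does not depend on the covariance or the dimension, and the order cannot be improved. The worst-case mean absolute deviation is therefore of order $n^{-1/3}$. If the signal model is one of a fixed finite number of candidates with bounded means and variances, Bayesian and maximum likelihood procedures attain $(\log n/n)^{1/4}$, and the exponent $1/4$ is optimal. For fields that merely have normal margins, no uniform rate faster than $(\log n)^{-1/2}$ is possible.

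**Keywords:** Excursion set; false discovery exceedance; false discovery proportion; Grothendieck's inequality; kriging; spatial dependency

## 1. Introduction

Let $\mu=\{\mu(s):s\in S\}$ be an unobserved Gaussian random field, and suppose that monitors at $s_1,\dots,s_n$ record

$$X_i=\mu(s_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Sun, Reich, Cai, Guindani and Schwartzman (2015) use such data to test a hypothesis at every point of $S$. In their ozone study, 631 stations support decisions over the whole eastern US. Their oracle procedure keeps the posterior mean of the false discovery proportion (FDP) below a nominal level, which controls the false discovery rate (FDR). Because dependence can make the FDP erratic, they also develop a procedure for the false discovery exceedance (FDX). This raises a question: *with $n$ monitors, how erratic can the FDP be, in the worst case over all covariance functions of the signal?*

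It is not clear that any bound tending to zero exists. First, the rejection region is chosen from the data and consists almost entirely of unobserved locations. Second, without smoothness the kriging variance need not be small at any of those locations. Third, recovering the area above a level from noisy readings is a deconvolution problem, and Gaussian deconvolution usually has logarithmic rates (Carroll and Hall, 1988; Fan, 1991).

The effect of correlation on false discovery counts was studied by Owen (2005), Efron (2007) and Schwartzman and Lin (2011). Azriel and Schwartzman (2015) bound the fluctuation of a Gaussian empirical distribution by the average absolute correlation, using a Hermite expansion that we also use. In our problem the relevant posterior correlations can all equal one, however large $n$ is.

For excursion areas, Lahiri et al. (1999) obtain limit theory under stationarity and mixing. Vazquez and Piera Martinez (2006) bound the error through the largest kriging variance, so their rate depends on smoothness and dimension. Bect et al. (2019) prove consistency of sequential designs for general continuous Gaussian fields, without rates. The closest idea to ours is the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012), by which revealing random coordinates weakens posterior dependence. In its usual form it needs exact observation of discrete variables and holds on average over the number revealed.

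In this article we give a finite-sample answer. For a known Gaussian model with unit variance, uniformly sampled monitors and independent Gaussian errors, the false positive area lies within $O_P(n^{-1/3})$ of its posterior mean. The bound is uniform over covariance functions and is matched by lower bounds at all sufficiently small deviation levels. We then treat a finite list of candidate signal models with known error variance, and show that data-driven procedures control the FDR asymptotically even when the candidates cannot be told apart. This resembles Stein's (1988) theorem on kriging under equivalent measures, but it has a rate that is uniform over the candidates.

Section 2 sets up the error measures. Section 3 treats a known model and Section 4 an unknown one. All proofs are in Section 5.

## 2. False Discovery Measures and the Monitoring Model

### 2.1. Point-wise and cluster-wise quantities

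Let $\nu$ be area measure on $S$, normalized so that $\nu(S)=1$. The upper bounds hold for any probability measure $\nu$, and the lower bounds assume that $\nu$ has no atoms.

We test $H_0(s):\mu(s)\le0$; any other threshold can be absorbed into the mean. Put $\theta(s)=I\{\mu(s)>0\}$, $S_0=\{\theta=0\}$ and $S_1=\{\theta=1\}$. Write $\boldsymbol X$ for the readings together with their sites. The oracle statistic is $T(s)=P\{\theta(s)=0\mid\boldsymbol X\}$.

A *rejection region* is a set $R=\{s:\delta(s)=1\}$, where $\delta(s)\in\{0,1\}$ is jointly measurable in $s$ and $\boldsymbol X$. Our object is the difference between its false positive area and the posterior mean of that area,

$$D(R)=\nu(R\cap S_0)-\int_RT\,d\nu. \tag{2.1}$$

As in Sun et al. (2015), fix a minimal area $c_0>0$ and define

$$\mathrm{FDP}=\frac{\nu(R\cap S_0)}{\nu(R)}I\{\nu(R)>c_0\},\qquad \mathrm{FDR}=E(\mathrm{FDP}),\qquad \mathrm{FDX}_\tau=P(\mathrm{FDP}>\tau).$$

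We use their FDR procedure in its continuum form, without pixel or Monte Carlo error.

**Procedure 1.** Order the locations by increasing $T(s)$, splitting ties in a fixed way. Reject the largest initial segment $R$ with $\int_RT\,d\nu\le\alpha\nu(R)$.

Cluster-wise inference concerns the non-null proportion of a cluster (Benjamini and Heller, 2007). If $S$ is taken to be the cluster, this proportion is $\nu(S_1)$, and $|D(S)|$ is the error of its posterior mean.

### 2.2. Conditions

By a Gaussian field we mean a jointly measurable field $\mu(s)=m(s)+\sum_j\ell_j(s)\xi_j$, with $m$ and $\ell_j$ measurable and $\xi_j$ independent standard normal. No continuity or stationarity is required.

**Condition 1.** $\mu$ is a Gaussian field with $\operatorname{Var}\mu(s)=1$ for all $s$. The sites and errors are independent of $\mu$. Given the sites, the errors form a centered Gaussian vector.

**Condition 2.** The sites are drawn independently from $\nu$.

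**Condition 3.** Given the sites, the errors are independent $N(0,\sigma^2)$ with $\sigma>0$.

## 3. Concentration Theory for Oracle Procedures

### 3.1. A fixed monitoring network

Fix the sites. Let $\hat\mu(s)=E\{\mu(s)\mid\boldsymbol X\}$. The kriging error $e=\mu-\hat\mu$ is independent of $\boldsymbol X$. Denote its covariance by $\Gamma(s,t)$ and put $v(s)=\Gamma(s,s)\le1$. Define

$$\Lambda=\sup_{|g|\le1}\iint g(s)\Gamma(s,t)g(t)\,d\nu(s)\,d\nu(t),$$

the largest posterior variance of a signed areal average of the signal. This linear quantity governs the nonlinear error (2.1). Below, $\phi$ and $\Phi$ are the standard normal density and distribution function.

**Theorem 1.** Assume Condition 1, with fixed sites.

**a.** For every rejection region $R$ and every $x>0$,
$$P\{|D(R)|>x\}\le\tfrac73(\Lambda/x^3)^{1/2}.$$

**b.** If $|m|\le b$, then $\sup_RE\{D(R)^2\}\ge\phi(b)^2\Lambda/4$, where the supremum is over nonrandom regions.

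For bounded means, the false positive area therefore concentrates uniformly over regions if and only if $\Lambda\to0$. The point-wise variances $v(s)$ need not tend to zero.

### 3.2. A random monitoring network

Measure the size of the errors by

$$\kappa=E\max_{a\in\{-1,1\}^n}\Big\{\operatorname{Var}\Big(n^{-1}\sum_ia_i\varepsilon_i\,\Big|\,s_1,\dots,s_n\Big)\Big\}^{1/2}.$$

**Theorem 2.** Under Conditions 1 and 2, for every rejection region $R$ and every $x>0$,
$$P\{|D(R)|>x\}\le\tfrac73(2n^{-1/2}+\kappa)\,x^{-3/2}.$$
If Condition 3 also holds, then
$$P\{|D(R)|>x\}\le\frac{7(2+\sigma)}{3(nx^3)^{1/2}},\qquad E|D(R)|\le6(2+\sigma)^{2/3}n^{-1/3}. \tag{3.1}$$

**Corollary 1.** Under Conditions 1–3, Procedure 1 satisfies, for every $x>0$,
$$\mathrm{FDX}_{\alpha+x}\le\tfrac73(2+\sigma)\{n(c_0x)^3\}^{-1/2}.$$

**Remark 1.** Correlation in the signal does not enter these bounds, but correlation in the errors does. If the errors have variances at most $\sigma^2$ and covariance $K_\varepsilon(s_i,s_j)$ for $i\ne j$, then $\kappa^2\le\sigma^2/n+\iint|K_\varepsilon|\,d\nu\,d\nu$. Some such term is necessary: when signal and error are both constant in space, further monitors add no information.

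**Remark 2.** Theorem 2 remains true when $\operatorname{Var}\mu(s)\ge1$. Dividing the field and the readings by the standard deviation of the signal preserves $\theta$ and does not increase $\kappa$. For an interval null hypothesis, $D(R)$ is a difference of two one-sided errors, so the same rates hold.

### 3.3. Least favorable fields

The next theorem shows that, for fixed $\sigma$, the orders in (3.1) and Corollary 1 are exact.

**Theorem 3.** There is an absolute constant $c>0$ with the following properties under Conditions 1 and 3.

**a.** For every $n$ and $0<x<1/2$ there is a centered field such that, for every placement of the monitors and every estimator $\hat A$,
$$P\{|\hat A-\nu(S_1)|>x\}\ge c\min\{1,\sigma(nx^3)^{-1/2}\}.$$

**b.** Let $\alpha\le1/4$ and $c_0<1/2$. For every $n$ and $0<x\le\alpha/60$ there is a field such that, for every placement of the monitors, Procedure 1 has
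$$\mathrm{FDX}_{\alpha+x}\ge c\min\{1,\sigma\alpha^{3/2}(nx^3)^{-1/2}\}.$$

**c.** Let $S=[0,1]$ and $n\ge\sigma^2$, and assume Condition 2. There is a centered stationary field with continuous paths for which every estimator of $\nu(S_1)$ errs by at least $c(\sigma^2/n)^{1/3}$ with probability at least $c$.

Thus, in the worst case, order $x^{-3}$ monitors in a cluster are necessary and sufficient to learn its non-null proportion to within $x$ with a fixed high probability. A placement tailored in advance to the covariance does not improve this order.

The field behind the cube root in part a has about $n^{1/3}$ independent patches, so it lies between independence and perfect correlation. Under squared error, rare large deviations matter more. When every tested location is observed, perfect correlation is then exactly least favorable.

**Proposition 1.** Let $\nu$ be uniform on $n$ points, each observed once, and assume Conditions 1 and 3. Over all means, covariances and rejection regions,
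$$\max E\{D(R)^2\}=\frac1{2\pi}\arccos\frac{n}{n+\sigma^2}.$$
The maximum is attained by $R=S$ and a centered field that is constant in space.

The polynomial rates depend on joint normality.

**Proposition 2.** Assume Conditions 2 and 3. For every $n$ there is a non-Gaussian field with known law and $N(0,1)$ margins, independent of the sites and errors, for which every estimator of $\nu(S_1)$ errs by at least $c_\sigma\{\log(4n)\}^{-1/2}$ with probability at least $1/3$. Here $c_\sigma>0$ depends only on $\sigma$.

## 4. Data-Driven Procedures

Now let the signal follow one of $M$ Gaussian models, indexed by $\psi$. An example is a finite grid of values for the mean, variance, range and smoothness.

**Condition 4.** For some $V\ge1$ and all $\psi$ and $s$, $|m_\psi(s)|\le V$ and $1\le\operatorname{Var}_\psi\mu(s)\le V$. The sites and errors are independent of $\mu$.

Let $T_\psi$ be the oracle statistic of model $\psi$.

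**Procedure 2.** Let $w_\psi$ be either the posterior probability of $\psi$ under the uniform prior, or the indicator that $\psi$ is the maximum likelihood estimate. Apply Procedure 1 with $\hat T=\sum_\psi w_\psi T_\psi$ in place of $T$.

**Theorem 4.** Assume Conditions 2–4, with $\sigma$ known and $n\ge2$. There is a constant $C$, depending only on $V$ and $\sigma$, such that parts a and b hold for every candidate $\psi$.

**a.** $E_\psi\int|\hat T-T_\psi|\,d\nu\le C(M\log n/n)^{1/4}$.

**b.** Procedure 2 satisfies $E_\psi(\mathrm{FDP}-\alpha)_+\le Cc_0^{-1}(M\log n/n)^{1/4}$. In particular, its FDR under $\psi$ exceeds $\alpha$ by at most this amount.

**c.** For every $n$ there are two models satisfying Condition 4 with $V=2$ such that every estimator of $\nu(S_1)$ has mean absolute error at least $c_\sigma n^{-1/4}$ under one of them, with $c_\sigma>0$ depending only on $\sigma$.

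By part c and (3.1), no estimate of the oracle map can improve the exponent in part a.

**Remark 3.** Theorem 4 needs no identifiability assumption. It does not cover continuous priors on hyperparameters or unknown error distributions, and we do not claim that the factor $M\log n$ is optimal. The fields in our lower bounds depend on $n$, and a particular model may give faster rates. The upper bounds are too conservative to replace posterior simulation when calibrating a particular analysis.

## 5. Proofs

### 5.1. Proof of Theorem 1

We begin with two lemmas.

**Lemma 1.** Let $F(v)=\arccos(1-v)/(2\pi)$. Then $E[T(s)\{1-T(s)\}]\le F\{v(s)\}\le v(s)^{1/2}/4$.

*Proof.* Let $\mu'(s)$ be a conditionally independent copy of $\mu(s)$ given $\boldsymbol X$. The expectation equals $P\{\mu(s)\le0<\mu'(s)\}$. The pair is bivariate normal with common mean $m(s)$, unit variances and correlation $1-v(s)$. Its half-sum and half-difference are independent. Given the half-difference, the event asks the half-sum to lie in an interval centered at zero. The probability is therefore largest when $m(s)=0$, where Sheppard's formula gives $F\{v(s)\}$. Finally, $F(v)=\pi^{-1}\arcsin\sqrt{v/2}$ is convex in $\sqrt v$, with $F(0)=0$ and $F(1)=1/4$. ∎

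The second lemma is the positive semidefinite case of Grothendieck's inequality (Rietz, 1974). We recall its proof.

**Lemma 2.** Let $G(s,t)=\langle y(s),y(t)\rangle$ for a bounded measurable map $y$ into a separable Hilbert space. Then
$$\iint\Gamma G\,d\nu\,d\nu\le\frac\pi2\Lambda\sup_sG(s,s).$$

*Proof.* By scaling, assume $\|y\|\le1$. Take a centered Gaussian field $Y$ with covariance $G$ and put $g(s)=\|y(s)\|\operatorname{sgn}Y(s)$. Then
$$E\{g(s)g(t)\}=\frac2\pi\|y(s)\|\|y(t)\|\arcsin\frac{G(s,t)}{\|y(s)\|\|y(t)\|},$$
read as zero if either norm vanishes. The Taylor coefficients of the arcsine are nonnegative, so this kernel minus $(2/\pi)G$ is positive semidefinite. Hence $(2/\pi)\iint\Gamma G\le E\iint g\Gamma g\le\Lambda$. ∎

**a.** For $h>0$, split $S$ into $S'=\{v<h^2\}$ and $S''=\{v\ge h^2\}$. Write $D'=D(R\cap S')$ and $D''=D(R\cap S'')$. Since $E(|1-\theta-T|\mid\boldsymbol X)=2T(1-T)$, Lemma 1 gives
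$$E|D'|\le h/2.$$

On $S''$, the field $Z=e/\sqrt v$ is standard normal and independent of $\boldsymbol X$. Its correlation is $\rho(s,t)=\Gamma(s,t)/\{v(s)v(t)\}^{1/2}$. Given $\boldsymbol X$, expand in orthonormal Hermite polynomials:
$$1-\theta(s)-T(s)=\sum_{q\ge1}b_q(s)H_q\{Z(s)\},\qquad \sum_{q\ge1}b_q(s)^2=T(s)\{1-T(s)\}.$$
Both $b_q$ and $\delta$ depend on $\boldsymbol X$, but $\rho$ does not. Mehler's formula gives
$$E(D''^2)=\iint\Gamma G\,d\nu\,d\nu,\qquad G(s,t)=\sum_{q\ge1}\frac{E\{\delta(s)b_q(s)\delta(t)b_q(t)\}}{\{v(s)v(t)\}^{1/2}}\rho(s,t)^{q-1}, \tag{5.1}$$
with $G=0$ outside $S''\times S''$.

As a convergent sum of products of covariance kernels, $G$ has the form required by Lemma 2. By Lemma 1, for $s\in S''$,
$$G(s,s)\le F\{v(s)\}/v(s)\le1/(4h). \tag{5.2}$$
Hence $E(D''^2)\le\pi\Lambda/(8h)$. The Markov and Chebyshev inequalities now give
$$P\{|D(R)|>x\}\le P(|D'|>x/3)+P(|D''|>2x/3)\le\frac{3h}{2x}+\frac{9\pi\Lambda}{32hx^2}.$$
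The infimum over $h$ is $(27\pi/16)^{1/2}(\Lambda/x^3)^{1/2}$, and $(27\pi/16)^{1/2}<7/3$.

**b.** Take $|g|\le1$ with $\tau^2=\operatorname{Var}(\int ge\,d\nu)>0$. Put $\zeta=\tau^{-1}\int ge\,d\nu$ and $f(s)=\operatorname{Cov}\{\zeta,\mu(s)\}$. Then $\zeta$ is standard normal and independent of $\boldsymbol X$, and
$$\tau=\int gf\,d\nu\le\int|f|\,d\nu. \tag{5.3}$$
Gaussian regression gives $E\{\zeta\theta(s)\}=f(s)\phi\{m(s)\}$, while $E\{\zeta T(s)\}=0$. For nonrandom $R$, the Cauchy–Schwarz inequality yields
$$[E\{D(R)^2\}]^{1/2}\ge\Big|\int_Rf\,\phi(m)\,d\nu\Big|.$$
For one of $R=\{f>0\}$ and $R=\{f<0\}$, the right side is at least $\phi(b)\tau/2$. Take the supremum over $g$. ∎

### 5.2. Proofs of Theorem 2, Corollary 1 and Proposition 1

*Theorem 2.* Condition on the sites and take $\zeta$ and $f$ as in (5.3). Then $f=f_a:=\sum_ja_j\ell_j$, where $a_j=E(\zeta\xi_j)$ and $\|a\|_2\le1$. Since $\zeta$ is uncorrelated with $X_i$, we have $f(s_i)=-E(\zeta\varepsilon_i)$. Therefore
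$$\frac1n\sum_i|f(s_i)|=-E\Big\{\zeta\,\frac1n\sum_i\operatorname{sgn}f(s_i)\,\varepsilon_i\Big\},$$
which is at most the maximum appearing in the definition of $\kappa$. Combining this with (5.3) and averaging over the sites,
$$E\sqrt\Lambda\le\kappa+E\sup_{\|a\|_2\le1}\Big\{\int|f_a|\,d\nu-\frac1n\sum_i|f_a(s_i)|\Big\}.$$

We bound the last term by symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), as is standard for kernel classes (Bartlett and Mendelson, 2002). With independent random signs $\iota_i$, it is at most
$$2E\sup_a\frac1n\sum_i\iota_i|f_a(s_i)|\le2E\Big\|\frac1n\sum_i\iota_i\ell(s_i)\Big\|_2\le2n^{-1/2},$$
because $\|\ell(s)\|_2=1$. Averaging Theorem 1a over the sites proves the tail bound.

Under Condition 3, $\kappa=\sigma n^{-1/2}$. The bound on the mean follows from $\int_0^\infty\min(1,Ax^{-3/2})\,dx=3A^{2/3}$. ∎

*Corollary 1.* If $\mathrm{FDP}>\alpha+x$, then $\nu(R)>c_0$ and $D(R)>x\nu(R)>c_0x$. Apply (3.1). ∎

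*Proposition 1.* Let $K$ be the covariance matrix of the signal and put $v_0=\sigma^2/(n+\sigma^2)$. Then $\Gamma=\sigma^2K(K+\sigma^2I)^{-1}$. The eigenvalues of $K$ lie in $[0,n]$, so $v_0K\preceq\Gamma\preceq nv_0I$. In particular, $v(s)\ge v_0$ for all $s$.

The function $F$ is concave on $[0,1]$, so $F(v)/v$ is decreasing. By (5.1) and (5.2) with $S''=S$,
$$E\{D(R)^2\}=n^{-2}\operatorname{tr}(\Gamma G)\le v_0\max_sG(s,s)\le F(v_0).$$
For the centered constant field, $v\equiv v_0$ and $E\{D(S)^2\}=E\{T(1-T)\}=F(v_0)$. ∎

### 5.3. Proof of Theorem 3

For parts a and b, take $J$ patches of equal area and let $\mu=\xi_j$ on patch $j$. Condition on the sites. The patches are independent both a priori and a posteriori. Let $T_j$, $\hat\mu_j$, $v_j$ and $\theta_j$ be the values on patch $j$, and call the patch *ambiguous* if $1/4\le T_j\le3/4$.

With $z=\Phi^{-1}(3/4)$, ambiguity means $|\hat\mu_j|\le z\sqrt{v_j}$. Since $\hat\mu_j$ is centered normal with variance at most one, this has probability at least $2\Phi(z\sqrt{v_j})-1$. By concavity, that is at least $\sqrt{v_j}/2$.

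At least $J/2$ patches contain at most $2n/J$ monitors. For those patches,
$$v_j\ge\frac{\sigma^2}{\sigma^2+2n/J}\ge\frac14\min(1,\sigma^2J/n).$$
Let $\mathcal A$ be the event that some patch is ambiguous. With $u=\min(1,\sigma J^{3/2}n^{-1/2})$,
$$P(\mathcal A)\ge1-e^{-u/8}\ge u/9. \tag{5.4}$$

**a.** Let the patches partition $S$, and let $J$ be the largest integer strictly below $1/(2x)$. Then $J\ge1/(4x)$. On $\mathcal A$, condition on the data and on all patches except the first ambiguous one. Now $\nu(S_1)$ takes two values at distance $1/J>2x$, each with probability at least $1/4$. Any estimator therefore errs by more than $x$ with probability at least $P(\mathcal A)/4$, and (5.4) applies.

**b.** Partition $S$ into $S^+$, $S^\circ$ and $S^-$, with areas $1/2$, $\alpha/2$ and $(1-\alpha)/2$. Divide $S^\circ$ into $J=\lfloor\alpha/(60x)\rfloor\ge\alpha/(120x)$ patches as above. On $S^\pm$ let $\mu=\pm b+\xi_\pm$, with two further independent standard normal variables.

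As $b\to\infty$, both $T$ and $1-\theta$ tend in probability to $0$ on $S^+$ and to $1$ on $S^-$, uniformly over placements. The $T_j$ are bounded away from one in probability, also uniformly, because $v_j\ge\sigma^2/(\sigma^2+n)$. Hence, with probability tending to one, $S^-$ is ranked last, the average of $T$ over $S^+\cup S^\circ$ is below $\alpha$, and its average over $S$ is above $\alpha$.

On that event $R\supset S^+\cup S^\circ$ and $\int_RT\,d\nu=\alpha\nu(R)$. Consequently
$$\mathrm{FDP}-\alpha=\frac{D(R)}{\nu(R)},\qquad D(R)=\frac{\alpha Y}{2J}+o_P(1),\qquad Y=\sum_j(1-\theta_j-T_j).$$

Given data in $\mathcal A$, $Y$ is a sum of independent centered terms bounded by one, with variance $\tau^2\ge3/16$. Conditionally, then, $EY^4\le3\tau^4+\tau^2\le25\tau^4/3$. Hölder's inequality gives $EY_+=E|Y|/2\ge\sqrt3\,\tau/10$. Use $EY_+\le t+\tau P(Y>t)^{1/2}$ with $t=\sqrt3\,\tau/20\ge3/80$ to obtain
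$$P(Y>3/80\mid\boldsymbol X)\ge3/400\quad\text{on }\mathcal A.$$
Finally, $(3/80)\,\alpha/(2J)\ge9x/8$ and $\nu(R)\le1$. So $\mathrm{FDX}_{\alpha+x}\ge P(\mathcal A)/200$ for large $b$, and (5.4) applies.

**c.** Put $h=\{\sigma^2/(72n)\}^{1/3}<1/2$ and
$$\mu=(1-h^2)^{1/2}U+hW,\qquad U(s)=\xi_1\cos2\pi s+\xi_2\sin2\pi s,$$
where $W$ is an independent Ornstein–Uhlenbeck process with covariance $e^{-|s-t|/h}$. Let $s_0\in[0,1/2)$ be a zero of $U$, and let $\mathcal I=(s_0,s_0+h)$.

Reveal $U$, the sites, and both $W$ and the readings outside $\mathcal I$. With probability at least an absolute constant $c_1>0$, the following all hold:

- $|U'|\le1$ everywhere, so that $|U|\le h$ on $\mathcal I$;
- $|W|\le1$ at both ends of $\mathcal I$;
- $\mathcal I$ contains at most $2nh$ monitors.

Condition on revealed values with these properties. Let $\mathcal E_\pm$ be the event that $\sup_{\mathcal I}|W|<3$ and $\pm W>1$ on the closed middle two thirds of $\mathcal I$. After rescaling, $W$ on $\mathcal I$ is a bridge whose law does not involve $h$. The bridge has full support and its endpoints range over a compact set, so both events have conditional probability at least an absolute constant $c_2>0$.

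The non-null length in $\mathcal I$ is at least $2h/3$ on $\mathcal E_+$ and at most $h/3$ on $\mathcal E_-$. For any two paths of $W$ bounded by $3$, the Kullback–Leibler divergence between the laws of the remaining readings is at most $2nh(6h)^2/(2\sigma^2)=1/2$. By Pinsker's inequality and convexity, the laws of the readings given $\mathcal E_+$ and given $\mathcal E_-$ are within total variation $1/2$. Any estimator thus errs by at least $h/6$ with probability at least $c_1c_2/2$. ∎

### 5.4. Proof of Theorem 4

Here $C$ denotes constants depending only on $V$ and $\sigma$. Draw an extra site $s=s_{n+1}$ from $\nu$. Fix two models $\psi$ and $\psi'$, and let $p_k$ and $q_k$ be their densities for $(X_1,\dots,X_k)$ given the sites. Define
$$B_k=-\log\int\sqrt{p_kq_k},\qquad r_k=e^{B_k}\sqrt{p_kq_k}.$$
Let $v$ and $v'$ be the two kriging variances at $s$, and let $\Delta=\hat\mu_\psi(s)-\hat\mu_{\psi'}(s)$. All three are based on the first $n$ readings.

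The next lemma says that models which are hard to distinguish make similar predictions at a new site. Jiang and Zhang (2009) make a related comparison of Bayes rules through Hellinger distance for independent normal means.

**Lemma 3.** For $L\ge1$, with the outer expectation over the sites,
$$E\big[I(B_n\le L)\{(v-v')^2+E_{r_n}\Delta^2\}\big]\le CL/n.$$

*Proof.* **Step 1: the affinity.** Write $p_k=N(m,P^{-1})$ and $q_k=N(m',Q^{-1})$. Put $H=(P+Q)/2$ and $A=H^{-1/2}(P-Q)H^{-1/2}/2$. Completing the square gives $r_k=N(m_r,H^{-1})$, where $P(m_r-m)=-Q(m_r-m')=:\beta$, and
$$4B_k=-\log\det(I-A^2)+\beta^\top(P^{-1}+Q^{-1})\beta\ge\|A\|_F^2+\beta^\top(P^{-1}+Q^{-1})\beta. \tag{5.5}$$
We also have $P,Q,H\preceq\sigma^{-2}I$, together with $H^{-1}\preceq2P^{-1}$ and $H^{-1}\preceq2Q^{-1}$.

**Step 2: leaving one site out.** Take $k=n+1$, and put $y=P(X-m)$ and $y'=Q(X-m')$. Under $r_{n+1}$, the vector $y-y'$ has mean $2\beta$ and covariance $4H^{1/2}A^2H^{1/2}$. Hence (5.5) and the matrix inequalities after it give
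$$\|\beta\|^2+\|P-Q\|_F^2+E_{r_{n+1}}\|y-y'\|^2\le CB_{n+1},\qquad E_{r_{n+1}}y_i^2\le\beta_i^2+2\sigma^{-2}.$$

Under $p_{n+1}$, the law of $X_i$ given the other readings has variance $u_i=1/P_{ii}\in[\sigma^2,V+\sigma^2]$ and mean $X_i-u_iy_i$. This mean is the kriging predictor at $s_i$ from the other sites, and $v_i=u_i-\sigma^2$ is its kriging variance. Using primes for the second model, the differences between the variances and between the predictors are
$$v_i-v_i'=u_iu_i'(Q_{ii}-P_{ii}),\qquad \Delta_i=u_i'(y_i'-y_i)+(u_i'-u_i)y_i.$$
It follows that
$$\sum_{i=1}^{n+1}\{(v_i-v_i')^2+E_{r_{n+1}}\Delta_i^2\}\le CB_{n+1}.$$
The sites are exchangeable and $B_{n+1}$ is symmetric in them. So, for every $L'>0$,
$$E\big[I(B_{n+1}\le L')\{(v-v')^2+E_{r_{n+1}}\Delta^2\}\big]\le CL'/n. \tag{5.6}$$

**Step 3: returning to $n$ sites.** Take $k=n$. Write $\hat\mu_\psi(s)-m_\psi(s)=\gamma^\top(X-m)$, and note that $\gamma^\top P^{-1}\gamma\le V$. Under $r_n$ this variable has variance at most $2V$. Its squared mean is $(\gamma^\top P^{-1}\beta)^2\le4VB_n$ by (5.5). The same holds for $\psi'$. Thus, under $r_n$,
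$$\Delta\sim N(a,\tau^2),\qquad \tau^2\le8V,\qquad a^2\le C(1+B_n).$$

Put $u=v+\sigma^2$ and $u'=v'+\sigma^2$. Integrating out the last reading,
$$\int\sqrt{p_{n+1}q_{n+1}}\,dx_{n+1}=\sqrt{p_nq_n}\,\Big(\frac{2\sqrt{uu'}}{u+u'}\Big)^{1/2}e^{-\lambda\Delta^2/2},\qquad \lambda=\frac1{2(u+u')}\le C.$$
By Jensen's inequality, $B_{n+1}\le B_n+C+\lambda(a^2+\tau^2)/2\le C(1+B_n)$.

The same identity shows that, under $r_{n+1}$, $\Delta$ is normal with mean $a/(1+\lambda\tau^2)$ and variance $\tau^2/(1+\lambda\tau^2)$. Hence $E_{r_n}\Delta^2\le CE_{r_{n+1}}\Delta^2$. Apply (5.6) with $L'=CL$. ∎

**a.** Put $L=2\log n$. We may assume $ML\le n$, since otherwise the claim is trivial. Fix the true model $\psi$ and condition on all $n+1$ sites.

Both choices of weights satisfy $w_{\psi'}\le\min(1,q_n/p_n)\le(q_n/p_n)^{1/2}$. Therefore
$$E_\psi w_{\psi'}\le e^{-B_n},\qquad E_\psi(w_{\psi'}\Delta^2)\le E_{r_n}\Delta^2. \tag{5.7}$$
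Let $\mathcal N=\{\psi':B_n\le L\}$. Models outside $\mathcal N$ have total expected weight at most $Me^{-L}\le1/n$. Put $\eta=\max_{\psi'\in\mathcal N}|\sqrt v-\sqrt{v'}|$. This depends only on the sites, and $\eta^4\le\sum_{\mathcal N}(v-v')^2$.

Let $Z$ be an independent standard normal variable and put $Y=\hat\mu_\psi(s)+\sqrt v\,Z$. Under $\psi$, $Y$ has the law of $\mu(s)$. Comparing its sign with that of $\hat\mu_{\psi'}(s)+\sqrt{v'}\,Z$ gives, for $\psi'\in\mathcal N$ and $h>0$,
$$|T_{\psi'}(s)-T_\psi(s)|\le P(|Y|\le h+\eta|Z|\mid\boldsymbol X)+\Delta^2/h^2. \tag{5.8}$$

Regressing $Z$ on $Y$ shows that $|Z|\le|Y|+V+|Z'|$, with $Z'$ standard normal and independent of $Y$. If $\eta\le1/2$, the event in (5.8) therefore implies $|Y|\le2h+2\eta(V+|Z'|)$. The density of $Y$ is below $1/2$, so
$$P_\psi(|Y|\le h+\eta|Z|)\le2h+2\eta(V+1).$$
This bound is trivial when $\eta>1/2$.

Multiply (5.8) by $w_{\psi'}$ and sum over $\mathcal N$. Then use (5.7), average over the sites and apply Lemma 3. The result is
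$$E_\psi\int|\hat T-T_\psi|\,d\nu\le\frac1n+2h+C\Big(\frac{ML}n\Big)^{1/4}+\frac{CML}{nh^2}.$$
Take $h=(ML/n)^{1/4}$.

**b.** With $D$ computed under $\psi$, the constraint in Procedure 2 gives
$$(\mathrm{FDP}-\alpha)_+\le c_0^{-1}\Big\{|D(R)|+\int|\hat T-T_\psi|\,d\nu\Big\}.$$
Apply part a, (3.1) and Remark 2.

**c.** Partition $S$ into $J=\lceil2n^{1/4}/\sigma\rceil$ equal patches, and each patch into $N$ equal cells. In the first model, $\mu=\xi_j$ on patch $j$. In the second, $\mu=\xi_j+W_{jl}/J$ on cell $l$ of patch $j$, with $W_{jl}$ independent standard normal.

Let $N\to\infty$. The non-null area is $A_0=J^{-1}\sum_jI(\xi_j>0)$ in the first model. In the second it converges in probability to $A_1=J^{-1}\sum_j\Phi(J\xi_j)$.

The summands of $J(A_0-A_1)$ are independent and symmetric. Each has absolute value at least $1/4$ when $|\xi_j|\le\Phi^{-1}(3/4)/J$, an event of probability at least $1/(2J)$. Lévy's inequality gives
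$$P\{|A_0-A_1|\ge1/(4J)\}\ge(1-e^{-1/2})/2>0.19.$$

With probability tending to one, no two monitors share a cell. In that case, given $\xi$ and the sites, the readings are independent with the same means under both models. Their variances are $\sigma^2$ and $\sigma^2+J^{-2}$, so the Kullback–Leibler divergence is at most $n/(4J^4\sigma^4)\le1/64$. For large $N$, the two laws of $(\xi,\boldsymbol X)$ are thus within total variation $0.09$.

When $|A_0-A_1|\ge1/(4J)$, any estimator is at distance at least $1/(8J)$ from $A_0$ or from $A_1$. Hence, for large $N$, it errs by at least $1/(9J)$ with probability at least $1/25$ under one of the models. Finally, $J\le(1+2/\sigma)n^{1/4}$. ∎

### 5.5. Proof of Proposition 2

We use an oscillating perturbation of the kind familiar from deconvolution (Fan, 1991). Put $v=\sigma^2/(1+\sigma^2)$ and $\omega^2=2\log(4n)/v$. Draw a random sign $\iota$. Given $\iota$, let $\mu$ take independent values on $N$ equal cells, with density $\phi(y)(1+\iota\sin\omega y)$. The margins are standard normal.

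Given $\iota$, the density of a reading relative to $N(0,1+\sigma^2)$ is
$$1+\iota e^{-\omega^2v/2}\sin\{\omega y/(1+\sigma^2)\}.$$
As $N\to\infty$, the monitors occupy distinct cells with probability tending to one. The laws of the data under the two signs are therefore within total variation $ne^{-\omega^2v/2}+o(1)=1/4+o(1)$.

Meanwhile $\nu(S_1)$ converges in probability to $1/2+\iota a$, where
$$a=\int_0^\infty\phi(y)\sin\omega y\,dy=\phi(\omega)\int_0^\omega e^{t^2/2}\,dt\ge\frac{\phi(0)(1-e^{-\omega^2/2})}{\omega}>\frac1{4\omega}.$$
Every estimator thus errs by at least $1/(4\omega)$ with probability at least $3/8-o(1)$, which exceeds $1/3$ for large $N$. ∎
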